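\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\allowdisplaybreaks

\title{Limits of Thermal Semigroups and the Gap to Cooling Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the closed semigroup of thermal operations on an $n$-level quantum system as a function of temperature, absolute zero included. Among Hamiltonians with the same resonances, we prove that it is Lipschitz in the Boltzmann ratios. This settles a conjecture of vom Ende and identifies the zero-temperature limit with the semigroup obtained from ground-state baths. The covariant Gibbs-preserving channels converge instead to the cooling maps, and the two limits agree for exactly five degeneracy patterns, all with $n\le3$. The conjecture of Narasimhachar and Gour that cooling maps are thermal fails for every nondegenerate Hamiltonian with $n\ge4$, even for state transitions. We then find the worst-case size of the gap. At every temperature, each transition allowed by covariant Gibbs-preserving channels (by cooling maps, at absolute zero) is reproduced in the thermal semigroup with squared fidelity at least $64/(9\pi^2)$. The bound improves to $\pi/4$ when the energy differences are pairwise distinct. Both are the best constants independent of $n$.
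\end{abstract}

\maketitle

\section{Introduction}

The resource theory of athermality works with two semigroups of quantum channels. Thermal operations~\cite{Janzing,HO} are built from Gibbs baths and energy-conserving unitaries. Covariant Gibbs-preserving channels~\cite{CSHO} are defined by two properties that every thermal operation has, and are much easier to analyse. On states without coherence both semigroups induce thermomajorisation. On coherent states they agree for qubits~\cite{CSHO} but not for qutrits~\cite{DDH}. Further separations were obtained recently in~\cite{CS,Alexander}.

Cunden, Czartowski, Gramegna and Ligab\`o~\cite{CCGL} determined the zero-temperature limit of the incoherent theory. The stochastic matrices preserving a Gibbs vector converge to a semigroup of block-triangular (BT) matrices, which is in general smaller than the semigroup preserving the limiting vector. Here we consider the thermal operations themselves, coherence included. Let $\cO^{H,\beta}$ be their closure for a Hamiltonian $H$ at inverse temperature $\beta$, and let $\cO^{H,\infty}$ be defined in the same way from ground-state baths. Does
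\begin{equation}\label{eq:question}
\cO^{H,\beta}\to\cO^{H,\infty},\qquad\beta\to\infty,
\end{equation}
hold, and how far is the limit from its axiomatic counterpart?

Any fixed bath freezes as $\beta\to\infty$. However, the bath may depend on $\beta$, and at every positive temperature there are baths whose ground level is almost empty. The same lack of uniformity arises at finite $\beta$, where continuity of $\beta\mapsto\cO^{H,\beta}$ was conjectured by vom Ende~\cite[Conjecture~8]{vE}. Narasimhachar and Gour~\cite{NG} took ground-state baths as their model of low temperatures. They introduced the larger class of cooling maps, solved its state-conversion problem, and conjectured that the two classes coincide.

We prove~\eqref{eq:question} and vom Ende's conjecture by one estimate that does not involve the bath. We then decide, for every $H$, whether the limit contains all cooling maps. Finally, we compute the worst-case fidelity with which thermal operations imitate the transitions of the axiomatic theory. It is the same at all temperatures: $\pi/4$ over Hamiltonians with distinct energy differences, and $64/(9\pi^2)$ over all Hamiltonians.

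\subsection{Outline of the paper}
Section~\ref{sec:prelim} defines the two semigroups and the notion of convergence. Section~\ref{sec:results} states the results and relates them to earlier work. All proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hamiltonians}
Throughout, $H=\diag(E_1,\dots,E_n)$ with $E_1\ge\dots\ge E_n$. As in~\cite{CCGL}, the \emph{type} of $H$ is the composition $\mu=(m_1,\dots,m_k)$ listing the multiplicities from the highest level to the lowest. We write $\Omega=\{E_i-E_j\}$ for the set of Bohr frequencies. We call $H$ \emph{generic} if the $n(n-1)$ numbers $E_i-E_j$, $i\ne j$, are distinct. Two Hamiltonians $H,H'$ have the \emph{same resonances} if
\[
E_i-E_j=E_k-E_l\iff E'_i-E'_j=E'_k-E'_l\qquad\text{for all }i,j,k,l.
\]
The Gibbs state is $\gamma=\diag(q)$, with $q_i\propto e^{-\beta E_i}$. At $\beta=\infty$, a Gibbs state is the normalised projection onto the ground space. The symbol $\tau$ always denotes a normalised trace, and $x_+=\max\{x,0\}$.

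\subsection{Covariant maps}
We write $\Theta\ge\Theta'$ if $\Theta-\Theta'$ is completely positive (CP). For $\Theta=\sum_sK_s(\cdot)K_s^*$ put
\[
J_\Theta(M)=\sum_s|\tr M^*K_s|^2,\qquad M\in M_n.
\]
This is the quadratic form of the Choi matrix, so $\Theta\ge\Theta'$ if and only if $J_\Theta\ge J_{\Theta'}$.

A matrix $K$ has \emph{frequency} $\omega$ if $[H,K]=-\omega K$, that is, if it lowers the energy by $\omega$. A CP map is \emph{covariant} if it commutes with the time evolution. Equivalently, it decomposes uniquely as $\Phi=\sum_{\omega\in\Omega}\Phi_\omega$, where $\Phi_\omega$ has Kraus operators of frequency $\omega$. The \emph{population matrix} of a channel is the row-stochastic matrix $P_{ij}=\langle j|\Phi(\kb ii)|j\rangle$. For generic $H$, the covariant channels are exactly the maps
\begin{equation}\label{eq:QP}
\Phi(\rho)=Q\circ\rho+\sum_{j\ne l}P_{jl}\,\rho_{jj}\kb ll,\qquad Q\ge0,\quad Q_{jj}=P_{jj},
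\end{equation}
where $\circ$ is the entrywise product.

\begin{defn}
For $\beta<\infty$, $\cG^{H,\beta}$ is the set of covariant channels with $\Phi(\gamma)=\gamma$, or equivalently
\begin{equation}\label{eq:GP}
\sum_\omega e^{-\beta\omega}\Phi_\omega(1)=1.
\end{equation}
The set $\cG^{H,\infty}$ of \textbf{cooling maps} consists of the covariant channels with $\Phi_\omega=0$ for $\omega<0$ and $\Phi_0(1)\le1$.
\end{defn}

For generic $H$, cooling maps are the channels~\eqref{eq:QP} with $P$ upper triangular. This is the definition of~\cite{NG}.

\subsection{Thermal operations}
A \emph{bath} is a finite-dimensional space $\cK=\bigoplus_F\cK_F$ with a Hamiltonian $H_B$ equal to $F$ on $\cK_F$. We write $d_F=\dim\cK_F$, $1_F$ for the projection onto $\cK_F$, and $\gamma_B$ for the Gibbs state. An operator $X=\sum\kb ij\otimes X_{ij}$ on $\C^n\otimes\cK$ \emph{conserves energy} if it commutes with $H\otimes1+1\otimes H_B$. In that case
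\[
\Theta_X(\rho)=\tr_{\cK}X(\rho\otimes\gamma_B)X^*
\]
is covariant. Its components are $\Theta_{X_\omega}$, where $X_\omega=\sum_{E_j-E_i=\omega}\kb ij\otimes X_{ij}$. Moreover,
\begin{equation}\label{eq:J}
J_{\Theta_X}(M)=\tr\bigl(\gamma_B\,\ell_M(X)^*\ell_M(X)\bigr),\qquad \ell_M(X):=\sum_{i,j}\overline{M_{ij}}X_{ij}.
\end{equation}

\begin{defn}
For $\beta\in[0,\infty]$, the \textbf{thermal semigroup} $\cO^{H,\beta}$ is the closure of the set of channels $\Theta_U$, over all baths and all energy-conserving unitaries $U$.
\end{defn}

Tensor products of baths show that $\cO^{H,\beta}$ is a semigroup. Direct sums of copies of baths, with ground energies shifted to zero, show that it is convex. One has $\cO^{H,\beta}\subseteq\cG^{H,\beta}$.

\subsection{Convergence}
We use the Hausdorff distance $d_{\mathrm H}$ induced by the diamond norm. The channels form a compact set, so convergence in $d_{\mathrm H}$ is the same as Kuratowski convergence, denoted $\operatorname{Lim}$. A CP map has diamond norm $\|\Theta^*(1)\|$. Hence, for channels $\Phi,\Psi$ and a CP map $\Theta$,
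\begin{equation}\label{eq:common}
\Phi\ge\Theta,\ \Psi\ge\Theta\quad\Longrightarrow\quad\|\Phi-\Psi\|_\diamond\le2\|1-\Theta^*(1)\|.
\end{equation}

\section{Results}\label{sec:results}

\subsection{Dependence on the Boltzmann ratios}

\begin{thm}\label{thm:lip}
Let $H$ and $H'$ have the same resonances, and let $\beta,\beta'\in[0,\infty]$. Then
\begin{equation}\label{eq:lip}
d_{\mathrm H}\bigl(\cO^{H,\beta},\cO^{H',\beta'}\bigr)\le2\sum_{i,j:\,E_i>E_j}\Bigl|e^{-\beta(E_i-E_j)}-e^{-\beta'(E'_i-E'_j)}\Bigr|.
\end{equation}
\end{thm}

The case $H=H'$ proves~\cite[Conjecture~8]{vE}. The hypothesis on resonances cannot be dropped, since the thermal semigroup jumps when a resonance is broken~\cite[Example~7]{vE}. For a qubit, \eqref{eq:lip} is an equality, because the largest excitation probability in $\cO^{H,\beta}$ is $e^{-\beta(E_1-E_2)}$.

\begin{rem}
Consider a family of Hamiltonians with fixed resonances, whose Gibbs vectors have a multiscale profile in the sense of~\cite{CCGL}. The ratios $q_i/q_j$, $i<j$, then converge. By~\eqref{eq:lip} the thermal semigroups converge too, and their limit depends only on the profile and the resonances. This is a quantum counterpart of the convergence in~\cite[Theorem~3.1]{CCGL}.
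\end{rem}

\subsection{Zero-temperature limits and cooling maps}
Let $\mathcal T_\mu$ be the semigroup of BT-stochastic matrices of~\cite{CCGL}. Its elements are row-stochastic and block upper triangular, with column-substochastic diagonal blocks.

\begin{thm}\label{thm:limit}
For every $H$ of type $\mu$, as $\beta\to\infty$,
\[
\operatorname{Lim}\cO^{H,\beta}=\cO^{H,\infty},\qquad\operatorname{Lim}\cG^{H,\beta}=\cG^{H,\infty}.
\]
If $\Delta$ is the smallest positive Bohr frequency, then $d_{\mathrm H}(\cO^{H,\beta},\cO^{H,\infty})\le n(n-1)e^{-\beta\Delta}$. For either limit, the set of population matrices is $\mathcal T_\mu$.
\end{thm}

Thus populations cannot distinguish the two limits. Coherences almost always can.

\begin{thm}\label{thm:class}
Let $H$ be of type $\mu$. Then $\cO^{H,\infty}=\cG^{H,\infty}$ if and only if
\[
\mu\in\{(1),\ (2),\ (1,1),\ (1,2),\ (1,1,1)\}.
\]
If $H$ is nondegenerate and $n\ge4$, there are a pure state $\rho$ and a cooling map $\Phi$ such that $\Psi(\rho)\neq\Phi(\rho)$ for all $\Psi\in\cO^{H,\infty}$.
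\end{thm}

\subsection{State conversion at zero temperature}
Let $\cQ_n$ be the closure of the set of matrices $(\tau(A_iA_j^*))_{i,j=1}^n$, where $A_1,\dots,A_n$ are square contractions of a common, arbitrary size.

\begin{thm}\label{thm:states}
Let $H$ be generic. A cooling map~\eqref{eq:QP} belongs to $\cO^{H,\infty}$ if and only if $Q\in\cQ_n$. A state $\rho$ is mapped to a state $\sigma$ by an element of $\cO^{H,\infty}$ if and only if
\begin{enumerate}
\item $\sum_{i\le l}\sigma_{ii}\le\sum_{i\le l}\rho_{ii}$ for $l=1,\dots,n$, and
\item $\sigma-Q\circ\rho$ is diagonal and nonnegative for some $Q\in\cQ_n$.
\end{enumerate}
If $n\le3$, or if $\rho$ and $\sigma$ have real entries, the condition $Q\in\cQ_n$ in~(2) may be replaced by $Q\ge0$ and $Q_{ii}\le1$ for all $i$.
\end{thm}

After this replacement, the conditions are those found for cooling maps in~\cite[Theorem~1]{NG}. For real states, that criterion therefore describes the limit of thermal operations in every dimension.

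\subsection{The size of the gap}
Let $\operatorname{Fid}(\sigma,\sigma')=\|\sqrt\sigma\sqrt{\sigma'}\|_1^2$. The worst-case fidelity of thermal imitation is
\[
\kappa(H,\beta)=\min_{\rho}\ \min_{\Phi\in\cG^{H,\beta}}\ \max_{\Psi\in\cO^{H,\beta}}\operatorname{Fid}\bigl(\Phi(\rho),\Psi(\rho)\bigr),
\]
where $\rho$ ranges over states of the system. Note that $\Psi$ may depend on $\rho$.

\begin{thm}\label{thm:gap}
Put $c(H)=\pi/4$ if $H$ is generic, and $c(H)=64/(9\pi^2)$ otherwise.
\begin{enumerate}
\item For all $H$, all $\beta\in[0,\infty]$ and all $\Phi\in\cG^{H,\beta}$, there is $\Psi\in\cO^{H,\beta}$ with $\Psi\ge c(H)\Phi$. In particular, $\kappa(H,\beta)\ge c(H)$.
\item As $n\to\infty$, $\kappa(H,\beta)\to\pi/4$, uniformly over generic $H$ and $\beta\in[0,\infty]$.
\item For each $\varepsilon>0$ there is $H$ with $\kappa(H,\beta)\le64/(9\pi^2)+\varepsilon$ for all $\beta\in[0,\infty]$.
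\end{enumerate}
\end{thm}

The separations of state transitions in~\cite{DDH,CS} concern particular three- and four-level systems, and the trace distance certified in~\cite{CS} is about $5\cdot10^{-5}$. Theorem~\ref{thm:gap} shows that every large generic system has a transition on which thermal operations lose about $21\%$ in fidelity, and that no system has one on which they lose $28\%$.

\begin{rem}
Both constants are known from the little Grothendieck problem. They are the ratios of Gaussian polar rounding over $U(1)$, and over $U(m)$ as $m\to\infty$; see Bandeira, Kennedy and Singer~\cite{BKS} and the references there. We borrow that rounding and its Gaussian test instances. For~(1), the rounding must be carried out by an energy-conserving unitary on a Gibbs bath. For~(2) and~(3), the instances must defeat quantum baths of every dimension, whereas~\cite{BKS} corresponds to $d=1$ in Lemma~\ref{lem:gauss} below.
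\end{rem}

\subsection{Non-thermal cooling maps in dimensions $n=3$ and $n\ge4$}\label{sec:examples}
Three families of Kraus operators cover all the types excluded by Theorem~\ref{thm:class}.
\begin{enumerate}
\item[(a)] For $\mu=(2,1)$, take $K_1=\diag(2^{-1/2},2^{-1/2},1)$, $K_2=2^{-1/2}\kb12$ and $L=2^{-1/2}\kb31$.
\item[(b)] For $\mu=(3)$, take $(K_s)_{ij}=2^{-1/2}\epsilon_{sij}$, $s=1,2,3$, with $\epsilon$ the Levi-Civita symbol. Then $K_s^*K_t=\frac12(\delta_{st}1-\kb ts)$.
\item[(c)] For $n\ge4$, choose unit vectors $v_1,\dots,v_n\in\C^2$ such that the $v_jv_j^*$ span $M_2$, and take $K_s=\diag((v_1)_s,\dots,(v_n)_s)$, $s=1,2$.
\end{enumerate}
Each family defines a cooling map, and the $K_s$ are the Kraus operators of $\Phi_0$. In (b) and (c), the products $K_s^*K_t$ are linearly independent. These two examples go back to~\cite{LS}, and the obstruction we use is the non-factorisability criterion of Haagerup and Musat~\cite{HM}. See also~\cite{DJ} for (c), and~\cite{Lie} for the dilations of thermal operations.

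\section{Proofs}\label{sec:proofs}

Call a CP map $\Theta$ \emph{subthermal} if $\Psi\ge\Theta$ for some $\Psi\in\cO^{H,\beta}$. The subthermal maps form a compact convex set. A subthermal channel belongs to $\cO^{H,\beta}$, by~\eqref{eq:common}.

\begin{lem}\label{lem:sub}
If $X$ is an energy-conserving contraction, then $\Theta_X$ is subthermal. In particular, a cooling map for which $\Phi_0$ has a single Kraus operator belongs to $\cO^{H,\infty}$.
\end{lem}

\begin{proof}
Write $X=V|X|$ with $V$ an energy-conserving unitary, and let $Y=V(1-|X|^2)^{1/2}$. Then $X\pm iY$ are energy-conserving unitaries, and $\frac12(\Theta_{X+iY}+\Theta_{X-iY})=\Theta_X+\Theta_Y$.

For the second claim (compare~\cite{NG}), let $K$ be the Kraus operator of $\Phi_0$, and let $L_1,L_2,\dots$ be the others, of frequencies $\omega_l>0$. Take a bath with a ground vector $|0\rangle$ of energy $0$ and vectors $|l\rangle$ of energy $\omega_l$. The contraction $X=K\otimes\kb00+\sum_lL_l\otimes\kb l0$ has $\Theta_X=\Phi$.
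\end{proof}

Given a finite set $\Lambda\subset\mathbb R$, we call $g\in\Lambda$ \emph{interior} for $H$ if $g+\Omega\subseteq\Lambda$. The additive group generated by the energies is isomorphic to some $\mathbb Z^s$. Taking a large box in it, we obtain a set $\Lambda$ in which all but a fraction $\varepsilon$ of the points are interior. We call such a set an \emph{$\varepsilon$-box} for $H$.

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Assume first that $\beta,\beta'<\infty$. The hypothesis gives a sign-preserving bijection $\omega=E_i-E_j\mapsto\omega'=E'_i-E'_j$. With sums over the pairs $(i,j)$ for which $\omega>0$, put
\[
a=\sum\bigl(e^{-\beta'\omega'}-e^{-\beta\omega}\bigr)_+,\qquad b=\sum\bigl(e^{-\beta\omega}-e^{-\beta'\omega'}\bigr)_+.
\]
By symmetry, it suffices to approximate each $\Phi=\Theta_U\in\cO^{H,\beta}$ within $2(a+b)$ by an element of $\cO^{H',\beta'}$. We shall assign new energies to the bath and restore its old weights by mixing truncations of it.

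Let $Z_B$ be the partition function of the bath, and put $\Phi_{\omega,F}(\rho)=\tr_\cK U_\omega(\rho\otimes1_F)U_\omega^*$. Then $\Phi_\omega=Z_B^{-1}\sum_Fe^{-\beta F}\Phi_{\omega,F}$.

\emph{New energies.} Let $\Gamma$ be the group generated by the $E'_j$, and let $T_g$ be the shifts on $\ell^2(\Gamma)$. Using the energy-ladder device of~\cite{Aberg}, define
\[
\widehat U=\sum_\omega U_\omega\otimes T_{\omega'}=W^*(U\otimes1)W,\qquad W=\sum_j\kb jj\otimes1\otimes T_{E'_j}.
\]
This operator is unitary. For a \emph{site} $x=(F,g)$, give the space $\cK_x=\cK_F\otimes|g\rangle$ the energy $g$. Then $\widehat U$ conserves energy for $H'$. Its component of frequency $\omega$ moves the bath from $x$ to $x+\omega:=(F+\omega,g+\omega')$.

\emph{Truncations.} Take an $\varepsilon$-box $\Lambda\subset\Gamma$ for $H'$, and set
\[
w(F,g)=\frac{e^{\beta'g-\beta F}}{Z_B|\Lambda|}\,\mathbf 1_\Lambda(g),\qquad F\in\mathbb R,\ g\in\Gamma.
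\]
Thus $\sum_xd_Fe^{-\beta'g}w(x)=1$. If $g$ is interior, then $w(x+\omega)=e^{\beta'\omega'-\beta\omega}w(x)$.

For $t>0$, let $\mathcal B_t$ be the span of the following subspaces:
\begin{itemize}
\item $\cK_x$, whenever $t<w(x)$;
\item $(U_{ij}\cK_F)\otimes|g+\omega'\rangle$, whenever $\omega=E_j-E_i>0$ and $w(x+\omega)\le t<w(x)$.
\end{itemize}
This is a finite-dimensional direct sum of subspaces of sites, hence a bath. Only finitely many different baths occur, and $\mathcal B_t=0$ for large $t$. Let $Z_t$ be the partition function of $\mathcal B_t$ at $\beta'$. A subspace of the second kind has dimension at most $d_F$, so
\begin{equation}\label{eq:Zt}
\int_0^\infty Z_t\,dt\le1+\sum_xd_Fe^{-\beta'g}\sum_{i,j:\,\omega>0}e^{-\beta'\omega'}\bigl(w(x)-w(x+\omega)\bigr)_+\le1+a+n^2\varepsilon.
\end{equation}

The compression of $\widehat U$ to $\C^n\otimes\mathcal B_t$ is an energy-conserving contraction. Start from a site with $t<w(x)$. Different frequencies lead to different sites, and the compression leaves the component $\omega$ unchanged if $\omega\ge0$ or $t<w(x+\omega)$. Lemma~\ref{lem:sub} therefore gives $\Psi_t\in\cO^{H',\beta'}$ with
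\[
Z_t\Psi_t\ge\sum_{x:\,t<w(x)}e^{-\beta'g}\Bigl(\sum_{\omega\ge0}\Phi_{\omega,F}+\sum_{\omega<0:\ t<w(x+\omega)}\Phi_{\omega,F}\Bigr).
\]
Integrating in $t$ and keeping only interior $g$, we get $\int Z_t\Psi_t\,dt\ge(1-\varepsilon)\Phi^\flat$, where
\[
\Phi^\flat=\sum_{\omega\ge0}\Phi_\omega+\sum_{\omega>0}\min\{1,e^{\beta\omega-\beta'\omega'}\}\,\Phi_{-\omega}.
\]
Divide by $\int Z_t\,dt$, use~\eqref{eq:Zt}, and let $\varepsilon\to0$. Convexity and compactness give $\Psi\in\cO^{H',\beta'}$ with $\Psi\ge\Phi^\flat/(1+a)$.

\emph{The error.} The population matrix of $\Phi$ satisfies $q_jP_{ji}\le q_i$. Hence, for $\omega>0$,
\begin{equation}\label{eq:up}
\|\Phi_{-\omega}^*(1)\|\le\tr\Phi_{-\omega}(1)=\sum_{E_i-E_j=\omega}P_{ji}\le\sum_{E_i-E_j=\omega}e^{-\beta\omega}.
\end{equation}
It follows that $(\Phi^\flat)^*(1)\ge1-b$. Both $\Phi$ and $\Psi$ dominate $\Phi^\flat/(1+a)$, and $(1-b)/(1+a)\ge1-a-b$. By~\eqref{eq:common}, $\|\Phi-\Psi\|_\diamond\le2(a+b)$.

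\emph{Zero temperature.} It remains to prove~\eqref{eq:question}, for we may then pass to the limit in~\eqref{eq:lip}. Keeping the bath and the unitary fixed shows that $\cO^{H,\infty}$ is contained in the lower limit, which is closed.

Conversely, let $\Phi=\Theta_U\in\cO^{H,\beta}$. The bath $\bigoplus_{F'\ge F}\cK_{F'}$ has ground state $1_F/d_F$. Compressing $U$ to this bath and applying Lemma~\ref{lem:sub}, we see that $d_F^{-1}\sum_{\omega\ge0}\Phi_{\omega,F}$ is subthermal at zero temperature. By convexity, so is $\sum_{\omega\ge0}\Phi_\omega$. By~\eqref{eq:up}, the remaining components tend to zero uniformly as $\beta\to\infty$. Every cluster point is thus a subthermal channel, and lies in $\cO^{H,\infty}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The convergence of $\cO^{H,\beta}$ and its rate follow from Theorem~\ref{thm:lip}.

By~\eqref{eq:GP}, each $\Phi\in\cG^{H,\beta}$ has $\Phi_\omega(1)\le e^{\beta\omega}$. All cluster points are therefore cooling maps. Conversely, a cooling map satisfies $\Phi(\gamma)=\gamma\sum_\omega e^{-\beta\omega}\Phi_\omega(1)\le(1+\delta)\gamma$, with $\delta\to0$ as $\beta\to\infty$. The channels
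\[
\rho\mapsto\frac{\Phi(\rho)+\tr(\rho)\bigl((1+\delta)\gamma-\Phi(\gamma)\bigr)}{1+\delta}
\]
belong to $\cG^{H,\beta}$ and converge to $\Phi$.

The population matrix of a cooling map lies in $\mathcal T_\mu$, since the column sums of its diagonal blocks are the diagonal entries of $\Phi_0(1)$. By~\cite[Proposition~3.3]{CCGL}, an extreme point of $\mathcal T_\mu$ is the $0$--$1$ matrix of a function $f$ with $E_{f(j)}\le E_j$ that is injective on $I=\{j:E_{f(j)}=E_j\}$. It is the population matrix of the cooling map with Kraus operators $\sum_{j\in I}\kb{f(j)}j$ and $\kb{f(j)}j$, $j\notin I$. This map is thermal by Lemma~\ref{lem:sub}, and convexity completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Let $\mu$ be one of the five listed types, and let $\Phi$ be an extreme point of $\cG^{H,\infty}$. Let $K_1,\dots,K_r$ be linearly independent Kraus operators of $\Phi_0$. By Lemma~\ref{lem:sub}, it suffices to show that $r=1$.

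For a Hermitian $r\times r$ matrix $h$, put $\delta_h=\sum h_{st}K_s(\cdot)K_t^*$. If
\begin{equation}\label{eq:pert}
\delta_h(1)=\delta_h^*(1)=0,
\end{equation}
then $\Phi\pm\varepsilon\delta_h$ are cooling maps for small $\varepsilon$, so $h=0$. Thus $r^2$ is at most the number of independent real equations in~\eqref{eq:pert}.

For nondegenerate $H$ the $K_s$ are diagonal, and there are at most three equations. For $\mu=(2)$ or $(1,2)$ there are at most eight: seven from the ground block, where the two traces agree, and one from the excited level. So $r\le2$. On the ground block, $\Phi_0$ is then a unital qubit channel of Kraus rank at most two. Every unital qubit channel is a mixture of Pauli conjugations, up to unitaries before and after~\cite{KR}. Here at most two Pauli matrices occur, so there are unitaries $u,v$ commuting with $H$ such that all $uK_sv$ are diagonal. This reduces~\eqref{eq:pert} to at most three equations again. In all cases $r=1$.

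For any other type, let $\Phi$ be the corresponding example of Section~\ref{sec:examples}, and suppose that $\Phi=\lim\Theta_{U^{(l)}}$ at $\beta=\infty$. The restriction of $U^{(l)}_0$ to the ground level of the bath is a contraction in $M_n\otimes M_{d_l}$. These contractions define a contraction $A\in M_n\otimes\mathcal M$, where $\mathcal M$ is a tracial ultraproduct of the $M_{d_l}$, with faithful trace $\tau$. By~\eqref{eq:J},
\[
\tau\bigl(\ell_M(A)^*\ell_M(A)\bigr)=\sum_s|\tr M^*K_s|^2\qquad\text{for all }M.
\]
Hence $A=\sum_sK_s\otimes b_s$ with $\tau(b_s^*b_t)=\delta_{st}$. We claim that $b_1^*b_1=1$ and $b_1^*b_2=0$.

In (b) and (c), the positive element $1-A^*A$ has trace zero. So $\sum K_s^*K_t\otimes(b_s^*b_t-\delta_{st})=0$, and the claim follows by linear independence. In (a), the entries $(2,2)$ and $(3,3)$ of $1-A^*A$ have trace zero, so its second and third columns vanish. Its entries $(3,3)$ and $(1,2)$ are $1-b_1^*b_1$ and $-\frac12b_1^*b_2$, which proves the claim. An isometry in $\mathcal M$ is unitary, so $b_2=0$. This contradicts $\tau(b_2^*b_2)=1$.

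Finally, let $H$ be nondegenerate with $n\ge4$. Take $\Phi$ as in (c), and $\rho_{ij}=1/n$ for all $i,j$. Suppose that a cooling map $\Psi$ has $\Psi(\rho)=\Phi(\rho)$. Its population matrix is upper triangular and bistochastic, hence the identity. So $\Psi=\Psi_0$ is an entrywise multiplier. Such a map is determined by its value at $\rho$, which gives $\Psi=\Phi\notin\cO^{H,\infty}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:states}]
For $\Theta_U$ at $\beta=\infty$ we have $Q_{ij}=\tau(A_iA_j^*)$, where $A_i$ is the restriction of $U_{ii}$ to the ground level. So $Q\in\cQ_n$ is necessary.

Conversely, let~\eqref{eq:QP} be a cooling map with $Q\in\cQ_n$, and choose contractions $A_j\in M_d$ whose Gram matrix is close to $Q$. Take a bath with ground level $\C^d$ at energy $0$ and, for $j<l$, a copy of $\C^d$ at energy $E_j-E_l$. Let $V_{jl}$ identify the ground level with this copy. On the ground level, define
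\[
X=\sum_j\kb jj\otimes A_j+\sum_{j<l}\Bigl(\frac{P_{jl}}{1-P_{jj}}\Bigr)^{1/2}\kb lj\otimes V_{jl}(1-A_j^*A_j)^{1/2},
\]
with $0/0=0$, and set $X=0$ on the other levels. This is an energy-conserving contraction, and $\Theta_X\to\Phi$ as the Gram matrix tends to $Q$. Hence $\Phi$ is subthermal, and so thermal.

The necessity of (1) and (2) now follows from~\eqref{eq:QP}. For sufficiency, let $y$ and $x$ be the diagonals of $\rho$ and $\sigma$. As in~\cite{NG}, we move as little population as possible. The vectors $(x-y)_+$ and $(y-x)_+$ satisfy the partial-sum inequalities in (1), so $(x-y)_+=(y-x)_+R$ for an upper triangular stochastic $R$~\cite[Theorem~3.4]{CCGL}. Their supports are disjoint, so $R_{jj}=0$ when $y_j>x_j$. Put $P_{jj}=\min\{1,x_j/y_j\}$, read as $1$ if $y_j=0$, and $P_{jl}=(1-P_{jj})R_{jl}$ for $l\ne j$. Then $P$ is upper triangular and stochastic, $yP=x$, and $Q_{jj}\le P_{jj}$.

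A diagonal entry of $Q$ can be raised to any value up to $1$ without leaving $\cQ_n$. Indeed, write $A_j=V|A_j|$ with $V$ unitary, and let $Y=V(1-|A_j|^2)^{1/2}$. Replace $A_j$ by $(A_j+isY)\oplus(A_j-isY)$ with $0\le s\le1$, and each other $A_l$ by $A_l\oplus A_l$. We may thus assume that $Q_{jj}=P_{jj}$ for all $j$. The map~\eqref{eq:QP} is then thermal and sends $\rho$ to $\sigma$.

If we only know that $Q\ge0$ and $Q_{jj}\le1$, raising the diagonal still gives a cooling map sending $\rho$ to $\sigma$. For $n\le3$ it is thermal by Theorem~\ref{thm:class}. If $\rho$ and $\sigma$ are real, replace $Q$ by its real part, which is the Gram matrix of real vectors $w_j$ of norm at most one. Following~\cite{Ricard,DJ}, take anticommuting Hermitian unitaries $c_s$ and put $A_j=\sum_s(w_j)_sc_s$. These are contractions with the same Gram matrix, so $Q\in\cQ_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(1)]
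We show that $c(H)\Phi$ is subthermal. The bound on $\kappa$ follows because the fidelity is monotone in each argument. By Theorem~\ref{thm:limit} and compactness, we may assume that $\beta<\infty$.

Take an $\varepsilon$-box $\Lambda$ for $H$, and a bath with levels $F\in\Lambda$ of dimensions $d_F=\lceil De^{\beta F}\rceil$. As $D\to\infty$, the Gibbs weight of each level tends to $1/|\Lambda|$. We let $D\to\infty$ first and then $\varepsilon\to0$.

\emph{Arbitrary $H$.} Let $K_s$ be Kraus operators of $\Phi$, of frequencies $\omega_s$. Then
\begin{equation}\label{eq:two}
\sum_sK_s^*K_s=1,\qquad\sum_se^{-\beta\omega_s}K_sK_s^*=1.
\end{equation}
Let $Z_s$ map each $\cK_F$ to $\cK_{F+\omega_s}$ by a matrix of centred complex Gaussians of variance $1/d_{F+\omega_s}$, and vanish on $\cK_F$ if $F+\omega_s\notin\Lambda$. All entries are independent. The operator $S=\sum_sK_s\otimes Z_s$ conserves energy, and so does the partial isometry $X$ in its polar decomposition. Hence $\E\Theta_X$ is subthermal.

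Fix $M\in M_n$ and an interior $F$. Write $\tau_F=\tr(1_F\,\cdot)/d_F$ and
\[
\varphi=\E\,(\tau\otimes\tau_F),\qquad\langle Y,Y'\rangle=\E\,\tau_F\bigl(\ell_M(Y)^*\ell_M(Y')\bigr).
\]
Then $\langle S,S\rangle=J_\Phi(M)$ and $\langle Y,Y\rangle\le n\tr(M^*M)\,\varphi(Y^*Y)$. We claim that, as $D\to\infty$,
\begin{equation}\label{eq:cat}
\varphi\bigl((S^*S)^p\bigr)\to\mathrm{Cat}_p,\qquad\langle S,S(S^*S)^p\rangle\to\mathrm{Cat}_{p+1}\,J_\Phi(M),
\end{equation}
where $\mathrm{Cat}_p$ counts the noncrossing pairings of $2p$ points.

To see this, expand $(S^*S)^p$ and $S(S^*S)^p$ into words. If a word in the $K$'s is nonzero, its partial products have frequencies in $\Omega$. The matching word in the $Z$'s, started at $F$, then stays in $\Lambda$. Apply Wick's formula to the expected normalised trace. All the $d_F$ are of order $D$, so by the usual count of index loops~\cite[Chapter~1]{MS} the crossing pairings contribute $O(D^{-2})$. A noncrossing pairing is evaluated by repeatedly replacing an adjacent pair by its expectation, which is
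\[
\E Z_s^*Z_t=\delta_{st}\qquad\text{or}\qquad\E Z_sZ_t^*=\delta_{st}\bigl(e^{-\beta\omega_s}+o(1)\bigr).
\]
After summation over $s$, \eqref{eq:two} removes the corresponding pair of $K$'s. In the first expression of~\eqref{eq:cat}, each noncrossing pairing thus contributes $1$. In the second, the pair containing the letter from $\ell_M(S)^*$ remains, and it contributes $\sum_s|\tr M^*K_s|^2$. This proves the claim.

The numbers $\mathrm{Cat}_p$ are the even moments of the quarter-circle law $d\nu=\pi^{-1}\sqrt{4-x^2}\,dx$ on $[0,2]$. So the law of $|S|$ under $\varphi$ converges to $\nu$, with all moments. For a real polynomial $r$, the operator $Y=X-S\,r(S^*S)$ therefore satisfies
\[
\limsup_D\varphi(Y^*Y)\le\int\bigl(1-x\,r(x^2)\bigr)^2d\nu,
\]
while $\langle S,S\,r(S^*S)\rangle\to J_\Phi(M)\int x^2r(x^2)\,d\nu$. Odd polynomials are dense in $L^2(\nu)$, so
\[
\langle S,X\rangle\to J_\Phi(M)\int x\,d\nu=\frac8{3\pi}J_\Phi(M).
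\]
By Cauchy--Schwarz, $\liminf\langle X,X\rangle\ge\frac{64}{9\pi^2}J_\Phi(M)$. Summing over interior $F$ in~\eqref{eq:J}, we find that every cluster point of $\E\Theta_X$ dominates $(1-\varepsilon)\frac{64}{9\pi^2}\Phi$.

\emph{Generic $H$.} Write $\Phi$ as in~\eqref{eq:QP}, with $Q_{jl}=\sqrt{P_{jj}P_{ll}}\,C_{jl}$, $C\ge0$ and $C_{jj}=1$. Let $\xi$ be a circular complex Gaussian vector with covariance $C$. Level $j$ will acquire the phase of $\xi_j$ when $|\xi_j|$ is large, and will jump when $|\xi_j|$ is small. Define
\[
y_j=e^{-x_j}=1-\tfrac\pi4(1-P_{jj}),\qquad g_j=\E\bigl[|\xi_j|\,\mathbf 1\{|\xi_j|^2>x_j\}\bigr].
\]
The variable $|\xi_j|^2$ is exponential and $\E|\xi_j|=\sqrt\pi/2$. By Jensen's inequality,
\[
g_j=y_j\,\E\sqrt{x_j+|\xi_j|^2}\ge y_j\sqrt{x_j+\pi/4}.
\]
Since $x_j\ge1-y_j$, this gives
\[
g_j^2-\tfrac\pi4P_{jj}\ge(1-y_j)\bigl(y_j^2-\tfrac\pi4y_j+1-\tfrac\pi4\bigr)\ge0,
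\]
as the quadratic has negative discriminant. We can thus take random signs $\epsilon_j$, independent of $\xi$, with $g_j\E\epsilon_j=\frac12\sqrt{\pi P_{jj}}$. Put
\[
\zeta_j=\epsilon_j\frac{\xi_j}{|\xi_j|}\mathbf 1\{|\xi_j|^2>x_j\}.
\]
Conditioning on $\xi_j$ gives $\E\zeta_j\overline{\xi_l}=\frac12\sqrt{\pi P_{jj}}\,C_{jl}$. So $\zeta_j-\frac12\sqrt{\pi P_{jj}}\,\xi_j$ is orthogonal to every $\xi_l$, and
\[
\E\zeta\zeta^*\ge\tfrac\pi4Q,\qquad\mathbb P(\zeta_j=0)=\tfrac\pi4(1-P_{jj}).
\]

Label the basis vectors $b$ of each $\cK_F$ by samples $\zeta(b)$ whose empirical second moments and frequencies of zeros converge to those of $\zeta$. Call $|j,b\rangle$ \emph{free} if $\zeta_j(b)=0$. On the other vectors set $X|j,b\rangle=\zeta_j(b)|j,b\rangle$.

Consider a total energy $t$ with $t-E_j\in\Lambda$ for all $j$. It carries $\frac\pi4De^{\beta(t-E_j)}(1-P_{jj})+o(D)$ free vectors of system index $j$. Gibbs preservation gives
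\[
\sum_{l\ne j}q_jP_{jl}=q_j(1-P_{jj})=\sum_{l\ne j}q_lP_{lj}.
\]
There is therefore a partial injection of these free vectors into themselves which, for all $j\ne l$, sends $\frac\pi4De^{\beta(t-E_j)}P_{jl}+o(D)$ vectors of index $j$ to vectors of index $l$. Let $X$ act by these injections, and vanish on all remaining free vectors. Then $X$ is an energy-conserving partial isometry.

The component of $\Theta_X$ of frequency zero tends to $(\E\zeta\zeta^*)\circ(\cdot)$. By genericity, the component of frequency $E_j-E_l$ is a multiple of $\rho\mapsto\rho_{jj}\kb ll$. The interior bath levels show that this multiple is at least $(1-\varepsilon)\frac\pi4P_{jl}-o(1)$. Hence every cluster point of $\Theta_X$ dominates $(1-\varepsilon)\frac\pi4\Phi$.
\end{proof}

The remaining parts need an estimate that is uniform in the dimension of the bath.

\begin{lem}\label{lem:gauss}
Let $Z$ be an $m\times N$ matrix of independent standard complex Gaussians. For a measurable function $u(Z)$ with values in the contractions of $M_m\otimes M_d$, put $B=\E[(Z^*\otimes1)u]$. Let $\theta_m$ be the supremum of $\tau(B^*B)/m$ over all $N$, $d$ and $u$. Then
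\[
\theta_1\le\frac\pi4,\qquad\limsup_{m\to\infty}\theta_m\le\frac{64}{9\pi^2}.
\]
\end{lem}

\begin{proof}
Put $S=(Z\otimes1)B/m$, $C=B^*B/m$ and $c=\tau(C)$. Then $\E S^*S=\E S^*u=C$. Expanding $\E(u-S)^*(u-S)\ge0$ gives $C\le1$. Also,
\begin{equation}\label{eq:c}
c=\E\tau(S^*u)\le\E\tau|S|.
\end{equation}

\emph{The case $m=1$.} Here $S=\sum_iz_ia_i$ with $a_i=\E[\bar z_iu]\in M_d$, and the same expansion gives $\E SS^*\le1$. We may assume that $c\ge\frac12$. Replace $S$ by $S/\sqrt c$, keeping the notation, so that
\[
R=\sum_ia_ia_i^*\le2,\qquad C=\sum_ia_i^*a_i\le2,\qquad\tau(R)=\tau(C)=1.
\]
By~\eqref{eq:c}, it suffices to prove $\E\tau|S|\le\sqrt\pi/2$ for the rescaled $S$. We compare its resolvent with that of a scalar Gaussian.

For $s>0$, let $G=(s+SS^*)^{-1}$, $\widetilde G=(s+S^*S)^{-1}$ and $W=R-1$. Define the functions of $s$
\[
f=\E\tau(G)=\E\tau(\widetilde G),\qquad e_1=\E\tau(WG),\qquad e_2=\E\tau\bigl((C-1)\widetilde G\bigr),\qquad\eta=\tfrac12(e_1+e_2).
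\]
We have $1-sG=\sum_iz_ia_iS^*G$ and $\partial_{\bar z_i}(S^*G)=(1-S^*GS)a_i^*G=s\widetilde Ga_i^*G$. Gaussian integration by parts gives
\begin{equation}\label{eq:SD}
s^{-1}-\E G=\E\sum_ia_i\widetilde Ga_i^*G.
\end{equation}
On tuples of random matrices, use the inner product $\langle x,y\rangle=\E\sum_i\tau(x_i^*y_i)$. Set
\[
x_i=Ga_i,\qquad y_i=a_i\widetilde G,\qquad p_i=GWa_i,\qquad\delta=\tfrac12\|x-y\|^2.
\]
Then $\|x\|^2=-f'-e_1'$ and $\|y\|^2=-f'-e_2'$. The trace of~\eqref{eq:SD} reads $s^{-1}-f=\langle x,y\rangle$, and so
\[
h:=f-f'-s^{-1}=\eta'+\delta.
\]
Multiplying~\eqref{eq:SD} by $W$ before taking the trace gives $-e_1=\langle y,p\rangle$. Moreover,
\[
\langle x,p\rangle=\E\tau(G^2WR)=-e_1'+\E\tau(G^2W^2),\qquad\|p\|^2=\E\tau(G^2WRW)\le2\,\E\tau(G^2W^2).
\]
Since $\operatorname{Re}\langle y-x,p\rangle\ge-\delta-\frac12\|p\|^2$, we obtain $e_1\le e_1'+\delta$. The same argument applied to $S^*$ gives $e_2\le e_2'+\delta$. Therefore
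\begin{equation}\label{eq:h}
h\ge\eta'\qquad\text{and}\qquad h\ge\eta.
\end{equation}

For a standard complex Gaussian $z$, let $f_0(s)=\E(s+|z|^2)^{-1}=\int_s^\infty e^{s-t}t^{-1}dt$. Solving the equation that defines $h$ gives $f(s)-f_0(s)=\int_s^\infty e^{s-t}h(t)\,dt$. Using $\sqrt x=\frac1\pi\int_0^\infty\frac x{s+x}\frac{ds}{\sqrt s}$, we find
\[
\frac{\sqrt\pi}2-\E\tau|S|=\frac1\pi\int_0^\infty\sqrt s\,(f-f_0)\,ds=\frac1\pi\int_0^\infty wh\,dt,\qquad w(t)=\int_0^te^{-r}\sqrt{t-r}\,dr.
\]
The integrals converge absolutely, because $|h|\le2t^{-2}$ and $w\le\min\{t^{1/2},t^{3/2}\}$.

The function $v(t)=\int_0^tre^{-r}\sqrt{t-r}\,dr$ is nonnegative and increasing, and $v+v'=w$. By~\eqref{eq:h},
\[
wh\ge v\eta'+v'\eta=(v\eta)'.
\]
Finally, $|v\eta|\le w/t$ vanishes at $0$ and at $\infty$. Hence $\int wh\,dt\ge0$, as required.

\emph{Large $m$.} We return to the original normalisation, assume $c>0$, and use a Lindeberg replacement. The block rows $S_1,\dots,S_m$ of $S$ are independent $d\times md$ matrices. They satisfy $S^*S=\sum_aS_a^*S_a$ and $\E S_a^*S_a=C/m$.

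Fix $s>0$ and $t\in(0,1)$. For a deterministic $T\ge0$, put $L(T)=\tau\log(1+T/s)$ and $G=(s+T)^{-1}$. The scalar inequality $\log(1+x)\le tx+t-1-\log t$ gives
\[
\E L(T+S_a^*S_a)-L(T)=\frac1m\E\tau\log(1+S_aGS_a^*)\le\frac{t\,\tau(GC)+t-1-\log t}m.
\]
On the other hand, $\log(1+x)\ge x-x^2/2$ and $C\le1$ give
\[
L(T+tC/m)-L(T)\ge\frac{t\,\tau(GC)}m-\frac1{2m^2s^2}.
\]
Replace the terms $S_a^*S_a$ by $tC/m$ one at a time, conditioning on the others. Since $L(tC)\le\log(1+tc/s)$ by concavity, we get
\[
\E L(S^*S)\le\log(1+tc/s)+t-1-\log t+\frac1{2ms^2}.
\]
Choose $t$ so that $s=ct^2/(1-t)$. The main term then equals $t-1-2\log t\ge0$. Concavity also gives $\E L(S^*S)\le\log(1+1/s)$. Now use $\sqrt x=\frac1\pi\int_0^\infty\log(1+x/s)\,d\sqrt s$ and integrate by parts:
\[
\E\tau|S|\le\frac{\sqrt c}\pi\int_0^1\frac{2-t}{\sqrt{1-t}}\,dt+\varepsilon_m=\frac8{3\pi}\sqrt c+\varepsilon_m,
\]
where
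\[
\varepsilon_m=\frac1\pi\int_0^\infty\min\Bigl\{\frac1{2ms^2},\,\log\Bigl(1+\frac1s\Bigr)\Bigr\}\,d\sqrt s.
\]
By dominated convergence, $\varepsilon_m\to0$. Together with~\eqref{eq:c}, this proves the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(2) and (3)]
Let $H$ have $k$ levels, each of multiplicity $m$, such that the differences between distinct levels are pairwise distinct. For $m=1$ these are exactly the generic Hamiltonians. By part~(1) and Lemma~\ref{lem:gauss}, it suffices to show that
\begin{equation}\label{eq:goal}
\limsup_{k\to\infty}\ \sup_{H,\beta}\kappa(H,\beta)\le\theta_m.
\end{equation}

Fix $N>m$, and write the Gaussian matrix of Lemma~\ref{lem:gauss} as $Z=(ZZ^*)^{1/2}v$. Then $v$ is uniform on $\{v:vv^*=1_m\}$ and independent of $ZZ^*$. By unitary invariance, $\E(ZZ^*)^{1/2}=\lambda_N1_m$. By the law of large numbers, $\lambda_N^2/N\to1$ as $N\to\infty$.

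Partition the range of $v$ into $k$ cells of probability $1/k$, choose a point $v_a$ in cell $a$, and let $a(v)$ be the cell containing $v$. This can be done so that $\E\|v-v_{a(v)}\|\to0$ as $k\to\infty$: cut the sets of a fine finite partition into pieces of probability $1/k$, and regroup the remainders. Below, $o(1)$ refers to $k\to\infty$ with $m$ and $N$ fixed.

Let $\Phi$ have the Kraus operators
\[
K_{jl}=m^{-1/2}\bigoplus_{a=1}^kv_a\kb jl,\qquad1\le j\le N,\quad1\le l\le m.
\]
They commute with $H$, and $\sum K_{jl}^*K_{jl}=\sum K_{jl}K_{jl}^*=1$. Hence $\Phi\in\cG^{H,\beta}$ for every $\beta\in[0,\infty]$.

Let $\rho$ be the state all of whose $m\times m$ blocks equal $1_m/(km)$. Then $\Phi(\rho)=VV^*/(km)$, where $V$ is the block column with entries $v_1,\dots,v_k$. Since $V^*V/k\to\E v^*v=(m/N)1_N$, the support projection $\Pi$ of $\Phi(\rho)$ satisfies $\Pi\le(1+o(1))\frac N{km}VV^*$. For any $\Psi=\Theta_U$, it follows that
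\begin{equation}\label{eq:fid}
\operatorname{Fid}\bigl(\Phi(\rho),\Psi(\rho)\bigr)\le\tr\Pi\Psi(\rho)\le(1+o(1))\frac N{km}\tr\bigl(VV^*\Psi(\rho)\bigr).
\end{equation}

Each nonzero frequency leads into a single level, so $(\Psi-\Psi_0)(\rho)$ is block diagonal, with trace at most one. The diagonal blocks of $VV^*$ are identities. This part therefore contributes $o(1)$ to the right-hand side of~\eqref{eq:fid}.

On a bath level of dimension $d$, the operator $U_0$ is a direct sum of contractions $A_1,\dots,A_k\in M_m\otimes M_d$. Thus $\Psi_0(\rho)$ is a convex combination, over the bath levels, of matrices $\sigma$ with blocks $\sigma_{ab}=(km)^{-1}(\mathrm{id}\otimes\tau)(A_aA_b^*)$. For each of them,
\[
\frac N{km}\tr(VV^*\sigma)=\frac Nm\,\tau(Y^*Y),\qquad Y=\frac1k\sum_a(v_a^*\otimes1)A_a.
\]
Take $u(Z)=A_{a(v)}$ in Lemma~\ref{lem:gauss}. By independence, $B=\lambda_N\E[(v^*\otimes1)A_{a(v)}]$, so
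\[
\|Y-B/\lambda_N\|\le\E\|v-v_{a(v)}\|=o(1).
\]
The right-hand side of~\eqref{eq:fid} is therefore at most $N\lambda_N^{-2}\theta_m+o(1)$. This bound is uniform in $H$, $\beta$, the bath and $U$, so it holds for all $\Psi\in\cO^{H,\beta}$. Letting $k\to\infty$ and then $N\to\infty$ proves~\eqref{eq:goal}.
\end{proof}

\end{document}
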